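\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\ff}{\mathbb F}
\newcommand{\zz}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\rdss}{\mathrm{RDSS}}
\newcommand{\indx}{\mathrm{INDEX}}
\newcommand{\lin}{\mathrm{LIN}}
\newcommand{\fvs}{\mathrm{FVS}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Gap Between Linear and Nonlinear Recoverable Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
A recoverable distributed storage code on a directed graph allows every
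server to be rebuilt from its neighbors. Vector linear codes are known to
come within a factor $O(\log n\log\log n)$ of the best such code on $n$
servers. We show that a polylogarithmic loss is unavoidable. For every
$0<\eps<1/4$ we construct arbitrarily large directed graphs, with degrees
bounded in terms of $\eps$, that carry a nonlinear code of rate at least
$1-\eps$ over every alphabet, while every vector linear code, over any
field and of any block length, has rate at most $(\log n)^{-1/4+\eps}$. If
the linear codes are restricted to one prescribed positive characteristic,
the exponent $1/4$ improves to $1/2$.
\end{abstract}

\section{Introduction}

A code for distributed storage should allow a failed server to be repaired
from a few others \cite{gopalan}. Mazumdar \cite{maz14} and, independently,
Shanmugam and Dimakis \cite{sd} studied the version of this requirement in
which the helpers are dictated by a network. The $n$ servers are the
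vertices of a directed graph, and the content of each must be a function of
the contents of its out-neighbors. The largest amount of information that
such a system can hold also appears as the guessing number of the graph
\cite{riis,gr}.

The last result of \cite{maz14} is that vector linear codes always achieve
this amount up to a factor $O(\log n\log\log n)$. For undirected graphs the
factor is at most $2$ \cite{maz15}. Both papers contrast these guarantees
with index coding, where linear codes can lose a polynomial factor. This
leaves open whether linearity costs more than a constant factor in storage.
The logarithm enters through Seymour's theorem on fractional packings of
cycles \cite{seymour}, and the codes that it produces only replicate
symbols. Linear codes can do much better than replication \cite{gr}, so the
logarithm might belong to the proof and not to the problem.

Here we show that a power of $\log n$ is necessary. Moreover the separation
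takes an extreme form. On the graphs that we construct, every server is
repaired from a bounded number of others, a nonlinear code uses almost all
of the available space, and the rate of every vector linear code tends to
zero. We know of no earlier family on which the ratio of nonlinear to vector
linear storage is unbounded, even over a single field.

\subsection{Linear and nonlinear index coding}

Let $G(V,E)$ be a directed graph on $n$ vertices, and write
$N(v)=\{u:(v,u)\in E\}$. Graphs have no loops unless we say otherwise, and
logarithms are binary unless a base is shown. The following notion is from
\cite{bbjk}.

\begin{definition}
Let $\Sigma$ be an alphabet of size $q\ge2$. An {\em index code} of length
$\ell$ for $G$ is a map $\phi:\Sigma^V\to\Sigma^\ell$ such that, for every
$v$, the symbol $Y_v$ is determined by $\phi(Y)$ and $(Y_u)_{u\in N(v)}$.
The least possible $\ell$ is $\indx_q(G)$.
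\end{definition}

Lubetzky and Stav \cite{ls} showed that nonlinear index codes can be shorter
than scalar linear codes over a given field by a factor $n^{1-\eps}$. For
vector linear codes over all fields, a strict gap was obtained in \cite{esg}
from the network of \cite{dfz}, and a polynomial gap by Blasiak, Kleinberg
and Lubetzky \cite{bkl}. It is even undecidable whether the vector linear
optimum can be strictly improved \cite[App.~A]{undec}.

These results do not answer our question. Storage corresponds to the number
$n-\ell$ of transmissions {\em saved}, which is the objective of
complementary index coding \cite{casl}. In the polynomial separations the
lower bounds on the linear length are $o(n)$, and such bounds are compatible
with linear storage rate $1-o(1)$. We need graphs on which every vector
linear index code has length $n-o(n)$, although some nonlinear code is short.

There is a parallel line of work on multiple unicasts in undirected
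networks. Braverman, Garg and Schvartzman \cite{bgs} showed that any
advantage of coding over routing can be amplified to a polylogarithmic one.
Such an advantage has recently been found \cite{zll}, and its worst-case
order is logarithmic \cite{loggap}. An unbounded gap between coding and the
cut bound is proved in \cite{cutgap}, which also studies vector affine codes
on networks built from groups. Our construction is likewise an
amplification, but it concerns a different model and does not use these
results.

\subsection{Organization}

Section \ref{sec:model} defines the two storage quantities to be compared
and states the main theorems. In Section \ref{sec:proof} we prove an upper
bound for linear codes that is independent of the block length, construct
the graphs, and obtain the separation for one characteristic. Section
\ref{sec:ext} extends it to all fields at once and to linear codes over
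rings. It ends with a limit on what the feedback vertex set bound can say
about the remaining gap.

\section{Linear and nonlinear recoverable storage}\label{sec:model}

We follow the terminology of \cite{maz14}.

\begin{definition}
A set $\cC\subseteq\Sigma^V$, where $|\Sigma|=q$, is a {\em recoverable
distributed storage system (RDSS) code} for $G$ if there are functions $f_v$
such that $X_v=f_v((X_u)_{u\in N(v)})$ for all $X\in\cC$ and $v\in V$. Its
{\em dimension} is $\log_q|\cC|$. The largest dimension is $\rdss_q(G)$.
\end{definition}

Storing $p$ symbols in each server amounts to replacing $q$ by $q^p$. Every
fiber of an index code is an RDSS code, so that \cite[Lemma 2]{maz14}
\begin{equation}\label{eq:dual}
\rdss_q(G)\ge n-\indx_q(G).
\end{equation}

\begin{definition}
A {\em vector linear} RDSS code of block length $p$ over a field $\ff$ is a
subspace $\cC\subseteq(\ff^p)^V$ for which there are matrices
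$M_{uv}\in\ff^{p\times p}$ with
\begin{equation}\label{eq:code}
X_v=\sum_{u\in N(v)}X_uM_{uv},\qquad v\in V,
\end{equation}
for all $X\in\cC$. Here each $X_v$ is a row vector. The {\em dimension} of
the code is $(\dim_\ff\cC)/p$, and $\lin_\ff(G)$ is the supremum of this
quantity over all $p$ and all such codes.
\end{definition}

The {\em rate} of a code is its dimension divided by $n$. By \cite{sd}, the
optimal normalized length of a vector linear index code over a finite field
$\ff$ is $n-\lin_\ff(G)$. The solution space of \eqref{eq:code} keeps its
dimension when the field is extended. Hence, in proving upper bounds on
$\lin_\ff(G)$, we may take $\ff$ to be algebraically closed.

Let $\fvs(G)$ be the least number of vertices that meet every directed
cycle. For every $q$ and $\ff$, the guarantee of \cite{maz14,maz15} reads
\begin{equation}\label{eq:known}
\rdss_q(G)\le\fvs(G)\le O(\log n\log\log n)\,\lin_\ff(G).
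\end{equation}

The usual example of a useful nonlinear code is the pentagon. It has
$\rdss_2=\log5$, whereas binary scalar linear codes have dimension at most
$2$ \cite{alon08,maz14}. This advantage disappears at block length two. If
we assign an independent symbol to each edge and store it at both ends, we
get a linear code of dimension $5/2>\log5$. On the graphs below no block
length helps.

\begin{theorem}\label{thm:one}
Let $s$ be a prime and $0<\eps<1/4$. There are a constant $\Delta$ and
arbitrarily large directed graphs $G$, with in- and out-degrees at most
$\Delta$, such that
\begin{equation}\label{eq:good}
\indx_q(G)\le\eps n,\qquad \rdss_q(G)\ge(1-\eps)n
\end{equation}
for every $q\ge2$, while for every field $\ff$ of characteristic $s$,
\[
\lin_\ff(G)\le\frac{n}{(\log n)^{1/2-\eps}}.
\]
If the degree bound is dropped, the right side can be replaced by
$O(n\log\log n/\sqrt{\log n})$, with a constant depending only on $s$.
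\end{theorem}

\begin{theorem}\label{thm:all}
Let $0<\eps<1/4$. There are a constant $\Delta$ and arbitrarily large
directed graphs $G$, with in- and out-degrees at most $\Delta$, such that
\eqref{eq:good} holds for every $q\ge2$, while for every field $\ff$,
\[
\lin_\ff(G)\le\frac{n}{(\log n)^{1/4-\eps}}.
\]
\end{theorem}

\begin{corollary}\label{cor:gap}
Fix a prime power $q$. Among directed graphs with at most $n$ vertices and
at least one directed cycle, the largest value of
$\rdss_q(G)/\lin_{\ff_q}(G)$ is at least $(\log n)^{1/2-o(1)}$ and at most
$O(\log n\log\log n)$.
\end{corollary}

\subsection{Relation to the methods of \cite{ls} and \cite{bkl}}

As in \cite{ls}, and before that \cite{alon98}, we start from a
Frankl--Wilson graph \cite{fw} whose linear algebra depends on the
characteristic. As in \cite{dfz,ls,bkl}, we finish by combining two
characteristics. The new part lies between these steps. Lexicographic
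powers, which provide the amplification in \cite{bkl}, drive the linear
storage rate to one. We drive it to zero by means of two observations.
\begin{enumerate}
\item When graphs on a common vertex set are composed as relations, the
lengths of their index codes add. Thus many layers, each made of copies of
the Frankl--Wilson graph, still have a short index code, however the copies
are placed.
\item Given $m$ codewords of a linear code, each server may apply its own
invertible $m\times m$ matrix to its $m$ values. We place the copies so
that, after this change of basis, a small fraction of the values determines
all the others.
\end{enumerate}

\section{The proof of the separation}\label{sec:proof}

Each of the two observations is made precise by a lemma. Given graphs
$G_1,\dots,G_L$ on the same vertex set, their {\em composition} has an edge
$(v,u)$ whenever there is a sequence $v=v_0,v_1,\dots,v_L=u$ in which
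$(v_{a-1},v_a)$ is an edge of $G_a$ for each $a$. A composition may have
loops, so we allow them in the next two lemmas. The first lemma is the
familiar count of constraints in a Tanner code \cite{tanner}, stated for
index codes so that it needs no linearity.

\begin{lemma}\label{lem:comp}
If $G$ is the composition of $G_1,\dots,G_L$, then
$\indx_q(G)\le\sum_a\indx_q(G_a)$.
\end{lemma}
\begin{IEEEproof}
Broadcast the encodings of the same message under optimal index codes for
all the $G_a$. Put $S_0=\{v\}$, and let $S_a$ be the set of out-neighbors of
$S_{a-1}$ in $G_a$. Receiver $v$ knows the message on $S_L$. From the
message on $S_a$ and the $a$th encoding it obtains the message on $S_{a-1}$.
After $L$ steps it has its own symbol.
\end{IEEEproof}

The second lemma supplies all our upper bounds for vector linear codes. The
{\em pattern} of a family of $m\times m$ matrices is the directed graph on
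$[m]=\{1,\dots,m\}$ with an edge $(i,j)$ whenever some member of the family
has a nonzero $(i,j)$ entry. A loop in the pattern counts as a cycle.

\begin{lemma}\label{lem:conv}
Let $\ff$ be a field, $\theta\in\ff$, and $f\in\ff[t]$ a polynomial of
degree $c\ge1$. Put $\cR=\ff[t]/(f)$. Suppose that each vertex $v$ of $G$
has a label $g_v\in\GL_m(\cR)$, and each edge $(v,u)$ has a matrix
$W_{vu}\in\ff[t]^{m\times m}$ with entries of degree at most $D$, such that
\begin{equation}\label{eq:label}
g_vW_{vu}=g_u\quad\text{over }\cR.
\end{equation}
If $A\subseteq[m]$ meets every directed cycle in the pattern of the matrices
$W_{vu}(\theta)$, then
\[
\lin_\ff(G)\le\Big(\frac{|A|}{m}+\frac Dc\Big)n.
\]
If also $D<c$ and $A\ne[m]$, then $G$ has no loops.
\end{lemma}
\begin{IEEEproof}
Fix $p$ and the matrices $M_{uv}$, and let $\cC$ be the whole solution space
of \eqref{eq:code}. Consider the homogeneous system
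\begin{equation}\label{eq:twist}
Y_v=\sum_{u\in N(v)}W_{vu}(t)\,Y_u\,M_{uv},\qquad v\in V,
\end{equation}
in unknown $m\times p$ matrices $Y_v$. Its coefficient matrix $\Phi(t)$ is
square of order $k=nmp$ and has entries of degree at most $D$.

First solve \eqref{eq:twist} over $\cR$. By \eqref{eq:label}, the invertible
substitution $Z_v=g_vY_v$ turns it into $Z_v=\sum_uZ_uM_{uv}$. Since the
$M_{uv}$ have entries in $\ff$, this is a separate copy of \eqref{eq:code}
for each of the $m$ rows and each of the coefficients of
$1,t,\dots,t^{c-1}$. The kernel of $\Phi$ on $\cR^k$ therefore has
$\ff$-dimension $mc\dim_\ff\cC$.

Next take a solution over $\ff$ at $t=\theta$. Let $S$ be the set of $i$
such that row $i$ of some $Y_v$ is nonzero. By \eqref{eq:twist}, every
$i\in S$ has an out-neighbor in $S$ in the pattern. If $S$ is nonempty, it
thus contains a cycle and meets $A$. So a solution is determined by its rows
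indexed by $A$, and $\Phi(\theta)$ has nullity at most $|A|np$. In
particular, the rank $\rho$ of $\Phi$ over $\ff(t)$ satisfies
$k-\rho\le|A|np$.

Let $\sigma_1,\dots,\sigma_\rho$ be the nonzero diagonal entries of the
Smith normal form of $\Phi$ over $\ff[t]$. Their product divides a nonzero
minor of order $\rho$, so $\sum_i\deg\sigma_i\le Dk$. Multiplication by
$\sigma_i$ on $\cR$ has a kernel of dimension $\deg\gcd(\sigma_i,f)$. Hence
\begin{align*}
mc\dim_\ff\cC&=c(k-\rho)+\sum_i\deg\gcd(\sigma_i,f)\\
&\le c|A|np+Dnmp.
\end{align*}
Dividing by $mcp$ gives the bound.

Finally, a loop at $v$ would give $W_{vv}\equiv I\pmod f$, and so $W_{vv}=I$
when $D<c$. The pattern would then have a loop at every vertex, which forces
$A=[m]$.
\end{IEEEproof}

We now build graphs to which both lemmas apply.

\subsection{The basic graph}

Let $r\in\{2,3\}$, let $w>1$ be a power of $r$, and put
\[
d=4w-1,\qquad \delta=(2/3)^w.
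\]
The vertices of the Frankl--Wilson graph $H$ are the subsets of $[d]$ of
size $2w-1$. We join $x$ and $y$ in both directions, and write $x\sim y$, if
$|x\cap y|=w-1$. The next lemma is the standard inclusion matrix argument
\cite{fw,ls}.

\begin{lemma}\label{lem:fw}
For every $q\ge2$, $\indx_q(H)\le3\delta|V(H)|$.
\end{lemma}
\begin{IEEEproof}
Embed the alphabet in a field of characteristic $r$ with fewer than
$rq\le q^3$ elements. For each subset $z\subseteq[d]$ of size $w-1$,
broadcast $S_z=\sum_{y\supseteq z}Y_y$, using three $q$-ary symbols. By
Lucas' theorem, $\binom{j}{w-1}$ is $1$ modulo $r$ if $j\equiv-1\pmod w$,
and is $0$ modulo $r$ otherwise. Therefore
\[
\sum_{z\subseteq x}S_z=\sum_y\binom{|x\cap y|}{w-1}Y_y
=Y_x+\sum_{y\sim x}Y_y,
\]
and receiver $x$ can decode. The number of sums per vertex is
\[
\binom{4w-1}{w-1}\Big/\binom{4w-1}{2w-1}
=\prod_{j=0}^{w-1}\frac{w+j}{2w+1+j},
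\]
and each factor is less than $2/3$.
\end{IEEEproof}

Identify a vertex $x$ with its indicator column in $\zz^d$, and define the
following matrix of order $d+1$ over $\zz[t]$:
\begin{equation}\label{eq:B}
B_x=\begin{pmatrix}1&-tx^{T}\\ tx&I-t^2xx^{T}\end{pmatrix}.
\end{equation}
Multiplying out shows that
\[
B_x^{-1}=\begin{pmatrix}1-t^2x^{T}x&tx^{T}\\ -tx&I\end{pmatrix}.
\]
For $x\sim y$, the top left entry of $B_x^{-1}B_y$ is
\begin{equation}\label{eq:corner}
1-t^2x^{T}x+t^2x^{T}y=1-wt^2.
\end{equation}
This polynomial has a root in every algebraically closed field of
characteristic other than $r$. At that root the pattern of these matrices
lacks one loop. The next step turns this one missing loop into a pattern
that is nearly acyclic.

\subsection{Matrices indexed by a tree}

Let $b\ge2d$ and $h\ge1$ be integers, and let $T$ be the complete $b$-ary
rooted tree of height $h$, with its leaves at height $0$. Give each node
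$\nu$ at height $j$ its own ordered set $J_\nu$ of $d^j$ coordinates. Let
$m=\sum_{j=0}^hb^{h-j}d^j$ be the total number of coordinates, and let $A$
be the set belonging to the root. Then
\begin{equation}\label{eq:m}
b^h\le m\le2b^h,\qquad |A|/m\le(d/b)^h.
\end{equation}

Color the edges of $T$ with the colors $1,\dots,L$, where $L=b+1$, so that
each color class is a matching. For a color $a$ and a vertex $x$ of $H$,
define a block diagonal $m\times m$ matrix $B_{a,x}$ as follows. Suppose
that an edge of color $a$ joins a node $\mu$ at height $j$ to its parent
$\nu$. On the $(1+d)d^j$ coordinates $J_\mu\cup J_\nu$, with $J_\mu$ listed
first, place the Kronecker product $B_x\otimes I_{d^j}$. On all remaining
coordinates place the identity. Call a matrix {\em admissible} if it has the
form
\begin{equation}\label{eq:adm}
W=(B_{1,x_1}^{-1}B_{1,y_1})\cdots(B_{L,x_L}^{-1}B_{L,y_L}),
\end{equation}
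where $x_a\sim y_a$ for every $a$. Its entries lie in $\zz[t]$ and have
degree at most $4L$.

The following argument is modeled on the fact that the transpositions along
the edges of a tree multiply to a single cycle \cite{denes}.

\begin{lemma}\label{lem:tree}
Let $\theta$ be an element of a field with $w\theta^2=1$. Then $A$ meets
every directed cycle in the pattern of the matrices $W(\theta)$, $W$
admissible.
\end{lemma}
\begin{IEEEproof}
Take a cycle in the pattern. A nonzero entry of a matrix product arises from
a chain of nonzero entries of the factors. Expanding each edge of the cycle
in this way, and repeating periodically, we obtain a periodic sequence of
coordinates $(i_z)_{z\in\zz}$ with two properties. The terms with
$z\equiv0\pmod L$ are the vertices of the cycle. For every $z$, the
$(i_{z-1},i_z)$ entry of some $B_{a,x}^{-1}B_{a,y}$, with $x\sim y$ and
$a\equiv z\pmod L$, is nonzero at $\theta$.

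Let $\nu_z$ be the node that owns $i_z$, and read colors modulo $L$. This is
a periodic walk on $T$. In step $z$, from $\nu_{z-1}$ to $\nu_z$, the walk
either stays in place or crosses an edge of color $z$. If the edge from
$\nu_{z-1}$ to its parent has color $z$, then the walk must cross it,
because by \eqref{eq:corner} the diagonal block of the child vanishes at
$\theta$.

Let $\nu$ be a visited node of greatest height, and let $S$ be the set of
residues modulo $L$ of the times $z$ at which $\nu_z=\nu$. We claim that $S$
is closed under adding one. Suppose $\nu_z=\nu$. If $\nu_{z+1}=\nu$, then
$z+1\in S$. Otherwise the walk leaves $\nu$ along the edge of color $z+1$.
By periodicity it comes back, and since $T$ is a tree its first return is
along that same edge. The time of this return is congruent to $z+1$, which
proves the claim. So $S$ contains every residue.

If $\nu$ had a parent, joined to it by an edge of color $a$, then a visit to
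$\nu$ at a time congruent to $a-1$ would be followed by a visit to the
parent. This contradicts the choice of $\nu$. Hence $\nu$ is the root. Since
$0\in S$, some vertex of the cycle lies in $A$.
\end{IEEEproof}

\subsection{The storage graph}\label{sec:graph}

Fix a homomorphism from $\zz[t]$ to a commutative ring $\cS$, and use it to
regard the $B_{a,x}$ as elements of $\GL_m(\cS)$. Let
$\Omega\subseteq\Omega'\subseteq\GL_m(\cS)$ be nonempty finite sets with
\begin{equation}\label{eq:omega}
\Omega B_{a,x}\subseteq\Omega'\quad\text{for all $a$ and $x$}.
\end{equation}
The vertex set is $V=\Omega'\times V(H)$, and the label of $v=(g,x)$ is
$g_v=g$. For each color $a$, form a graph $G_a$ on $V$ by placing, for every
$g\in\Omega$, a copy of $H$ on the set
\[
\{(gB_{a,x},x):x\in V(H)\}.
\]
These copies are disjoint. The other vertices are isolated in $G_a$. Let $G$
be the composition of $G_1,\dots,G_L$. In both of our applications, the last
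part of Lemma \ref{lem:conv} will show that $G$ has no loops.

\begin{lemma}\label{lem:graph}
The in- and out-degrees of $G$ are at most $2^{dL}$, and for every $q\ge2$,
\[
\indx_q(G)\le L\Big(3\delta+1-\frac{|\Omega|}{|\Omega'|}\Big)n.
\]
For every edge $(v,u)$ there is an admissible $W_{vu}$ such that
$g_vW_{vu}=g_u$ over $\cS$.
\end{lemma}
\begin{IEEEproof}
Each $G_a$ has degrees at most $|V(H)|\le2^d$, which gives the first claim.
To obtain an index code for $G_a$, use Lemma \ref{lem:fw} on each copy of
$H$ and send the other symbols uncoded. The second claim now follows from
Lemma \ref{lem:comp}. An edge of $G_a$ leads from a label $gB_{a,x}$ to a
label $gB_{a,y}$ with $x\sim y$, so it multiplies the label on the right by
$B_{a,x}^{-1}B_{a,y}$. Following one edge of each of $G_1,\dots,G_L$ gives a
product of the form \eqref{eq:adm}.
\end{IEEEproof}

It remains to choose the parameters. We take $b=\lceil(4/3)^w\rceil$. For
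all sufficiently large $w$,
\begin{equation}\label{eq:par}
8L(2/3)^w\le\eps,\qquad 24w\le b^{\eps}.
\end{equation}
In particular $b\ge2d$ and $(d/b)^h\le b^{-(1-\eps)h}$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:one}]
Choose $r\in\{2,3\}$ different from $s$, and a power $w$ of $r$ that
satisfies \eqref{eq:par}. Since $w\ne0$ in $\ff_s$, there is
$\theta\in\ff_{s^2}$ with $w\theta^2=1$. Construct $G$ using
\[
\cS=\ff_{s^2},\qquad t\mapsto\theta,\qquad
\Omega=\Omega'=\GL_m(\ff_{s^2}).
\]
By Lemma \ref{lem:graph}, the degrees are bounded independently of $h$, and
$\indx_q(G)\le3L\delta n\le\eps n$. Together with \eqref{eq:dual}, this
proves \eqref{eq:good}.

Let $\ff$ be algebraically closed of characteristic $s$, so that it contains
$\ff_{s^2}$. Apply Lemma \ref{lem:conv} with $f=t$ and $D=0$, taking the
constant matrices $W_{vu}(\theta)$ on the edges. Its hypotheses hold by
Lemmas \ref{lem:tree} and \ref{lem:graph}. Thus $G$ has no loops, and
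\begin{equation}\label{eq:rate}
\lin_\ff(G)/n\le(d/b)^h\le b^{-(1-\eps)h}.
\end{equation}
By \eqref{eq:m}, with $C=1+8\log s$,
\begin{equation}\label{eq:size}
b^h\le\log n\le d+2m^2\log s\le Cb^{2h},
\end{equation}
where the lower bound comes from counting diagonal matrices. Keep $w$ fixed
and let $h$ grow. Then $n\to\infty$, and for large $h$,
\[
(\log n)^{1/2-\eps}\le C^{1/2}b^{(1-2\eps)h}\le b^{(1-\eps)h}.
\]
With \eqref{eq:rate}, this gives the first assertion. For the second, take
$h=1$ and let $w$ grow. By \eqref{eq:size}, $b\ge\sqrt{(\log n)/C}$ and
$d=O(\log b)=O(\log\log n)$. By \eqref{eq:rate}, the linear rate is at most
$d/b$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:gap}]
The upper bound is \eqref{eq:known}. For the lower bound, let $s$ be the
characteristic of $\ff_q$, fix $\eps$ and $w$ as above, and take the largest
$h$ with $Cb^{2h}\le\log n$. The resulting graph has at most $n$ vertices.
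Its ratio is at least $(1-\eps)b^{(1-\eps)h}$, which is at least a positive
constant times $(\log n)^{(1-\eps)/2}$. Here $\eps$ may be arbitrarily
small.
\end{IEEEproof}

\begin{remark}
For $q=r$ the index code above is linear. So the graphs of Theorem
\ref{thm:one} have scalar linear RDSS codes of rate at least $1-\eps$ over
$\ff_r$, while their vector linear rate in characteristic $s$ tends to zero.
\end{remark}

\section{Extension to all fields and the feedback vertex set bound}
\label{sec:ext}

The labels in Theorem \ref{thm:one} make sense in only one characteristic.
To treat infinitely many characteristics with one finite graph, we use
labels with integer coefficients and leave $t$ as an indeterminate. Modulo a
power of $t$, the matrices $B_{a,x}$ lie in a nilpotent group. Such a group
has finite subsets that are almost invariant under given elements (F{\o}lner
sets), and explicit boxes will do. The term $D/c$ in Lemma \ref{lem:conv} is
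the price of the truncation.

\begin{lemma}\label{lem:all}
Fix $r\in\{2,3\}$, a power $w>1$ of $r$, and an integer $b\ge2d$, with $d$,
$\delta$ and $L$ as above. For every $h\ge1$ there is a graph $G$ without
loops, with in- and out-degrees at most $2^{dL}$ and
$b^h\le\log n=O(hb^{4h})$, such that
\[
\indx_q(G)\le4L\delta n,\qquad \lin_\ff(G)\le2(d/b)^hn
\]
for every $q\ge2$ and every field $\ff$ of characteristic other than $r$.
The implied constant depends only on $w$ and $b$.
\end{lemma}
\begin{IEEEproof}
Put $c=4Lb^h$, $R=\lceil dm^2c/\delta\rceil$ and $\cS=\zz[t]/(t^c)$.
Consider the matrices
\[
g=I+U_1t+\dots+U_{c-1}t^{c-1},\qquad U_j\in\zz^{m\times m}.
\]
They are invertible over $\cS$, since $t$ is nilpotent. Write $\|U\|$ for
the largest absolute value of an entry of $U$. Let $\Omega$ consist of those
$g$ with $\|U_j\|\le R^j$ for $1\le j<c$, and $\Omega'$ of those with
$\|U_j\|\le R^j+dR^{j-1}$ for $1\le j<c$.

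By \eqref{eq:B}, $B_{a,x}=I+tB'+t^2B''$, where the absolute values in any
column of $B'$, or of $B''$, sum to at most $2w-1\le d/2$. With $U_0=I$ and
$U_{-1}=0$, the coefficient of $t^j$ in $gB_{a,x}$ is
\[
U_j+U_{j-1}B'+U_{j-2}B'',\qquad 1\le j<c.
\]
For $g\in\Omega$ its entries have absolute value at most $R^j+dR^{j-1}$.
Hence \eqref{eq:omega} holds. Counting the choices for each entry gives
\begin{align*}
\frac{|\Omega|}{|\Omega'|}
&=\prod_{j=1}^{c-1}\Big(\frac{2R^j+1}{2R^j+2dR^{j-1}+1}\Big)^{m^2}\\
&\ge(1-d/R)^{m^2c}\ge1-\delta.
\end{align*}
Let $G$ be the graph of Section \ref{sec:graph} for these sets. Lemma
\ref{lem:graph} gives the bounds on the degrees and on $\indx_q(G)$. Also
$3^{m^2}\le|\Omega'|\le(5R^c)^{m^2c}$, so that
$b^h\le\log n=O(m^2c^2\log R)=O(hb^{4h})$.

Let $\ff$ be algebraically closed, of characteristic other than $r$, and
choose $\theta\in\ff$ with $w\theta^2=1$. Map the labels into
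$\GL_m(\ff[t]/(t^c))$. By Lemmas \ref{lem:tree} and \ref{lem:graph}, we may
apply Lemma \ref{lem:conv} with $f=t^c$, the admissible matrices $W_{vu}$,
and $D=4L<c$. It shows that $G$ has no loops and that
$\lin_\ff(G)/n\le(d/b)^h+b^{-h}\le2(d/b)^h$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:all}]
Fix a power $w$ of $2$ that satisfies \eqref{eq:par} with
$b=\lceil(4/3)^w\rceil$. Let $w'$ be the power of $3$ with $w\le w'<3w$.
Apply Lemma \ref{lem:all} to $w$ and to $w'$, with the same $b$ and $h$. In
both cases $2d\le24w\le b^\eps$ and $\delta\le(2/3)^w$. Call the resulting
graphs $K_2$ and $K_3$, and let $n_2$ and $n_3$ be their orders. Then
$\indx_q(K_r)\le\eps n_r/2$, and
$\lin_\ff(K_r)\le2b^{-(1-\eps)h}n_r$ unless $\ff$ has characteristic $r$.

Let $G$ have vertex set $V(K_2)\times V(K_3)$ and neighborhoods
$N(v,v')=N(v)\times N(v')$. It has $n=n_2n_3$ vertices and no loops, and its
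degrees are bounded independently of $h$. It is the composition of $n_3$
disjoint copies of $K_2$ with $n_2$ disjoint copies of $K_3$. Lemma
\ref{lem:comp} gives
\[
\indx_q(G)\le n_3\indx_q(K_2)+n_2\indx_q(K_3)\le\eps n,
\]
and \eqref{eq:good} follows from \eqref{eq:dual}.

Now take a vector linear code for $G$ of block length $p$. Merging the
servers that have the same first coordinate turns it into a code for $K_2$
of block length $pn_3$, with the same rate. Merging by the second coordinate
gives a code for $K_3$, again with the same rate. The characteristic of
$\ff$ differs from at least one of $2$ and $3$, so for every field
\[
\lin_\ff(G)/n\le2b^{-(1-\eps)h}.
\]
Finally, $\log n=O(hb^{4h})$ gives
$(\log n)^{1/4-\eps}=O(h^{1/4}b^{(1-4\eps)h})$. This is less than
$b^{(1-\eps)h}/2$ for large $h$.
\end{IEEEproof}

The nonlinear code in Theorem \ref{thm:all} is a fiber of an index code, so
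it is defined by equations in characteristic $2$ and equations in
characteristic $3$, imposed on the same symbols. Splitting every server in
the same way into parts that are coded over different fields would not
suffice. Neither would linear coding over a finite ring.

\begin{proposition}
Let the alphabet be a finite abelian group $\cA$. Suppose that an RDSS code
$\cC$ for $G$ has recovery functions
$X_v=\sum_{u\in N(v)}\phi_{uv}(X_u)$, where the $\phi_{uv}$ are
endomorphisms of $\cA$. Then $|\cC|\le|\cA|^{\Lambda}$, where $\Lambda$ is
the supremum of $\lin_{\ff_s}(G)$ over all primes $s$.
\end{proposition}
\begin{IEEEproof}
We may take $\cC$ to be the group of all solutions. We use induction on
$|\cA|$, the case $|\cA|=1$ being trivial. Let $s$ be a prime dividing
$|\cA|$. The proper subgroup $s\cA$ is preserved by every endomorphism.
Reduction modulo $s\cA$ maps $\cC$ onto a vector linear code over $\ff_s$
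with alphabet $\cA/s\cA$. Its kernel is a code of the stated kind over
$s\cA$. Hence $|\cC|\le|\cA/s\cA|^\Lambda|s\cA|^\Lambda=|\cA|^\Lambda$.
\end{IEEEproof}

We have not determined the exponent of $\log n$ in Corollary \ref{cor:gap}.
Our last result shows that the upper exponent $1$ cannot be lowered by
comparing linear codes with $\fvs(G)$, as is done in \eqref{eq:known}. The
graphs are a small variation of Chung's expanders \cite{chung}. We use the
following estimate of Katz \cite{katz}: if $\ff_Q(\xi)=\ff_{Q^c}$ and $\chi$
is a nontrivial complex character of $\ff_{Q^c}^*$, then
\begin{equation}\label{eq:katz}
\Big|\sum_{\alpha\in\ff_Q}\chi(\xi+\alpha)\Big|\le(c-1)\sqrt Q.
\end{equation}

\begin{proposition}\label{prop:fvs}
For every fixed prime $s$ there are arbitrarily large directed graphs with
$\fvs(G)=(1-o(1))n$ and $\lin_\ff(G)=O(n\log\log n/\log n)$ for every field
$\ff$ of characteristic $s$.
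\end{proposition}
\begin{IEEEproof}
Let $c\ge3$, let $Q$ be the least power of $s$ with $Q\ge c^4$, and let
$f\in\ff_Q[t]$ be irreducible of degree $c$. The vertices are the $n=Q^c-1$
nonzero elements of $\ff_Q[t]/(f)$, and
\[
N(v)=\{v\,t(t+\alpha):\alpha\in\ff_Q\}.
\]
For algebraically closed $\ff$ of characteristic $s$, apply Lemma
\ref{lem:conv} with $m=1$, $g_v=v$, $W_{vu}=t(t+\alpha)$, $\theta=0$,
$A=\emptyset$ and $D=2$. It shows that there are no loops and that
$\lin_\ff(G)\le2n/c$. This is the required bound, as
$\log n=\Theta(c\log c)$.

Suppose that $k\ge1$ vertices induce an acyclic subgraph, and order them so
that all its edges go forward. Put $j=\lceil k/2\rceil$. No edge leads from
the last $j$ of these vertices to the first $j$. On the other hand, the
multiplicative characters form an orthogonal eigenbasis of the adjacency
matrix. The trivial character has eigenvalue $Q$, and \eqref{eq:katz} bounds
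the absolute values of the other eigenvalues. So the number of edges from
any $j$ vertices to any $j$ vertices is at least $Qj^2/n-(c-1)\sqrt Q\,j$.
It follows that $j\le n/c$, and hence $\fvs(G)\ge(1-2/c)n$.
\end{IEEEproof}

\begin{remark}
An exponent below $1$ in the upper bound of Corollary \ref{cor:gap} would
thus require a bound on nonlinear codes that is much stronger than
$\fvs(G)$. In the other direction, nonlinear codes of constant rate on the
graphs of Proposition \ref{prop:fvs} would show that \eqref{eq:known} is
tight up to a factor $O((\log\log n)^2)$. We do not know whether such codes
exist.
\end{remark}

\end{document}
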